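\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[parfill]{parskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\finish}{\begin{flushright}$\blacksquare$\end{flushright}}

\title{Optimal Monte Carlo guarantees for the R2 utilities\\ via accumulated acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
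Many multi-objective Bayesian optimisation algorithms build a set of inputs greedily, using a Monte Carlo estimate of the improvement in an R2 utility. Tu, Kantas, Lee and Shafei compare this set with the best set of $P$ inputs. Their bound has a Monte Carlo error of order $P/\sqrt{m}$, where $m$ is the smaller of the numbers of scalarisation and model samples in a round. In this paper, we remove the factor $P$. We keep the same acquisition estimates, but accumulate them over the rounds and draw each input from the resulting Gibbs distribution. On $K$ inputs, this gives an error of order $\sqrt{\log(K/P)/m}$ with no loss in the approximation factor or the model error. A second choice of weights makes the error vanish as the budget grows, even when $m=1$. We prove matching lower bounds for both rates. We also show that maximising the current estimate cannot achieve our guarantee, and that the earlier bound needs a correction. Finally, for pessimistic and well-specified Bayesian models, we remove the factor $P$ from the model error.
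\end{abstract}

\section{Introduction}
A decision maker with several objectives usually wants a short list of good options. The R2 utilities \cite{hansen,tu} score such a list by averaging its best value over a family of scalarisation functions. They include the hypervolume indicator and the standard R2 utility, and they are monotone and submodular, which makes greedy optimisation natural. When the objective is expensive, the greedy step is taken under a surrogate model and estimated by Monte Carlo.

The main result of Tu et al.\ \cite[Proposition 4.2]{tu} bounds the cost of these two approximations. Both error terms grow linearly with the size $P$ of the desired list, and the Monte Carlo term need not decrease with the number of evaluations $N$. The purpose of this paper is to remove these limitations. Our starting point is that the gains of the selected inputs add up to at most the total utility. A rule which remembers its earlier estimates can charge its sampling errors to this single sum, so that it pays for them once instead of in every round. We show that the change of rule is necessary, as is a logarithmic dependence on the size of the input space.

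\subsection{Structure of the paper}
In Section~\ref{sec:prelim}, we recall the setting and examine the existing guarantee. In Section~\ref{sec:main}, we introduce the accumulated rule, state our main result (Theorem~\ref{thm:main}) and relate it to earlier work. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:summary} lists some open questions. The proofs are collected in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}
Let $f:\X\to\mathbb{R}^M$ be an objective function. Scalarisation functions $s_\bt:\mathbb{R}^M\to\mathbb{R}$ and a distribution $p(\bt)$ on $\Theta$ define the R2 utility
\[
U(Y)=\E_{p(\bt)}[S_\bt(Y)],\qquad S_\bt(Y)=\max_{\mathbf{y}\in Y}s_\bt(\mathbf{y}),\qquad S_\bt(\emptyset)=0.
\]
This set function is monotone and submodular \cite[Proposition 3.1]{tu}. We write $U_P^*=\sup_{|X|\le P}U(f(X))$. All functions are assumed measurable, $\nu(g)$ denotes $\int g\,d\nu$, and $0^0=1$.

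\paragraph{Acquisition.} Starting from $X_0=\emptyset$, round $n=1,\dots,N$ selects an input $\x_n$ and sets $X_n=X_{n-1}\cup\{\x_n\}$. A surrogate model $p(\hat f|\D_{n-1})$ and a bounded adjustment function $\A_n\ge0$ are fixed before the round begins. With $\bar U_n(X)=\E_{p(\hat f|\D_{n-1})}[U(\hat f(X))]$, the adjusted expected utility improvement (AEUI) of \cite{tu} and its estimate are
\begin{align*}
\alpha_n(\x)&=\bar U_n(X_{n-1}\cup\{\x\})-\bar U_n(X_{n-1})+\A_n(\x),\\
\hat\alpha_n(\x)&=\frac1{JH}\sum_{j=1}^J\sum_{h=1}^H\bigl(S_{\bt_j}(\hat f_h(X_{n-1}\cup\{\x\}))-S_{\bt_j}(\hat f_h(X_{n-1}))\bigr)+\A_n(\x).
\end{align*}
The samples $\bt_j\sim p(\bt)$ and $\hat f_h\sim p(\hat f|\D_{n-1})$ are independent and are redrawn in each round. Throughout, $\delta\in(0,1)$ and
\[
m=\min(J,H),\qquad \ell=\log(3/\delta),\qquad w_n=(1-1/P)^{N-n}.
\]

\begin{assumption}[Boundedness]
\label{ass:bounded}
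The values $s_\bt(f(\x))$ and $s_\bt(\hat f(\x))$ lie in $[0,C]$ for all $\bt$ and $\x$, almost surely.
\end{assumption}

\begin{assumption}[Model accuracy]
\label{ass:model}
With probability at least $1-\delta/3$, for all $n\le N$ and $\x\in\X$,
\begin{align}
|U(f(X_{n-1}\cup\{\x\}))-\bar U_n(X_{n-1}\cup\{\x\})|&\le\A_n(\x),\label{eq:accuracy}\\
U(f(X_{n-1}))-\bar U_n(X_{n-1})&\le\A_n(\x).\label{eq:baseline}
\end{align}
\end{assumption}

Assumption~\ref{ass:bounded} and inequality \eqref{eq:accuracy} follow from \cite[Assumptions 4.1--4.3]{tu} by a union bound, when $\A_n$ is their adjustment at level $\delta/(6N)$. Inequality \eqref{eq:baseline} is an additional condition, which both of their constructions satisfy. For a constant adjustment, take $\x\in X_{n-1}$ in \eqref{eq:accuracy}; the case $n=1$ is trivial. Their Lipschitz adjustment bounds a maximum error over $X_{n-1}\cup\{\x\}$, and hence over $X_{n-1}$. Remark~\ref{rem:baseline} describes what remains true without \eqref{eq:baseline}.

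\subsection{The maximisation rule}
For the rule $\x_n\in\arg\max_\x\hat\alpha_n(\x)$, Proposition 4.2 of \cite{tu} states that, with probability $1-\delta$,
\begin{equation}
U(f(X_N))\ge(1-e^{-N/P})U_P^*-\epsilon_1-\epsilon_2,
\label{eq:old}
\end{equation}
where the Monte Carlo error and the model error are
\[
\epsilon_1=\sqrt{\frac2m\log\frac{12N}\delta}\,\sum_{n=1}^NC_{n-1}w_n,\qquad
\epsilon_2=2\sum_{n=1}^N\A_n(\x_n)e^{-(N-n)/P}.
\]
The factors $C_n\le C_0=C$ are maximal scalarised regrets, which need not decay. For $N\ge P$, the worst-case order of $\epsilon_1$ is therefore $CP\sqrt{\log(N/\delta)/m}$. Our comparisons refer to this worst case.

The proof of \eqref{eq:old} applies Hoeffding's inequality at $\x_n$, although $\x_n$ depends on the samples. The following result shows that this dependence matters.

\begin{proposition}[Overfitting]
\label{prop:overfit}
For all $N\ge P\ge1$ and $J,H\ge1$, there is a problem satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:model} with $C=1$, $\A_n=0$, $U_P^*\ge1/2$ and
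\[
\log|\X|=O\bigl((m/P+\log(2N))\log(2Nm)\bigr),
\]
on which the maximisation rule has $U(f(X_N))\le0.01$ with probability at least $0.98$.
\end{proposition}

For $N=P=1$, $m=100$ and $\delta=1/2$, the right-hand side of \eqref{eq:old} exceeds $0.06$ on this problem. So \eqref{eq:old} is false as stated. It can be repaired with $\sqrt P$ in place of $P$.

\begin{proposition}[Corrected guarantee]
\label{prop:corrected}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:model} hold and $|\X|=K$. With probability at least $1-\delta$, the maximisation rule satisfies \eqref{eq:old} with $\epsilon_1=3C\sqrt{(P\log K+2\ell)/m}$.
\end{proposition}

These results are proved in Appendices~\ref{app:overfit} and~\ref{app:corrected}. Together they show that maximisation needs about $P\log K$ samples in each round, up to factors logarithmic in $Nm$. To do better, we have to select the inputs differently.

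\section{Accumulated acquisition}
\label{sec:main}
Fix a probability measure $\pi_0$ on $\X$ and weights $\lambda_1,\dots,\lambda_N\ge0$. The \emph{accumulated rule} draws
\begin{equation}
\x_n\sim\pi_n,\qquad\pi_n(d\x)\propto\exp\Bigl(\frac mC\sum_{i=1}^n\lambda_i\hat\alpha_i(\x)\Bigr)\pi_0(d\x).
\label{eq:rule}
\end{equation}
Earlier estimates are not refreshed when the model or the selected set changes. On a finite input space, the rule stores one running total per input and makes the same acquisition evaluations as exhaustive maximisation. On a continuous space, it has to retain the earlier acquisition functions and sample from $\pi_n$. The next definition lets us treat both cases together.

\begin{definition}[Benchmark]
A benchmark of size $P$ and complexity $d$ is a random tuple of inputs $Z=(Z_1,\dots,Z_P)$, independent of the run, whose average marginal law $\rho$ satisfies $\rho\le e^d\pi_0$. Its value is $U^*=\E[U(f(Z))]$.
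\end{definition}

\begin{example}[Finite and continuous spaces]
Let $\pi_0$ be uniform. If $|\X|=K\ge P$, then an optimal set of $P$ distinct inputs gives $U^*=U_P^*$ and $d=\log(K/P)$. Now let $\X=[0,1]^D$ and let every $s_\bt\circ f$ be $L$-Lipschitz in the maximum norm. Divide $\X$ into $k^D$ equal cubes and draw $Z_p$ uniformly from the cube containing the $p$-th optimal input. This gives $U^*\ge U_P^*-L/k$ and $d=D\log k$. No smoothness of the model samples is needed.
\end{example}

\subsection{Theoretical guarantee}
We can now state our main result, which is proved in Appendix~\ref{app:main}. Its first part keeps the form of \eqref{eq:old}, whilst its second part is intended for larger budgets.

\begin{theorem}[Accumulated AEUI guarantee]
\label{thm:main}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:model} hold. Fix a benchmark of size $P$, complexity $d$ and value $U^*$, and select the inputs by \eqref{eq:rule}.

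\textup{(i)} Let $\kappa=(d+2\ell)/m$ and $\lambda_n=w_n\log(1+\sqrt\kappa)$. With probability at least $1-\delta$,
\begin{equation}
U(f(X_N))\ge\bigl(1-(1-1/P)^N\bigr)U^*-3C\sqrt{\frac{d+2\ell}m}-2\sum_{n=1}^Nw_n\A_n(\x_n).
\label{eq:main1}
\end{equation}

\textup{(ii)} Let $\lambda\ge1$ and $u=e^\lambda-1$. Set $\lambda_n=\lambda$ for $n\ge\lceil N/2\rceil$, and define the earlier weights by $e^{\lambda_{n-1}}=e^{\lambda_n}-\lambda_n/(2P)$. With probability at least $1-\delta$,
\begin{equation}
U(f(X_N))\ge\bigl(1-e^{u-N/(4P)}\bigr)U^*-\frac{4CP}{Nm}\Bigl(\frac d\lambda+2\ell\Bigr)-\frac{12uP}{\lambda N}\sum_{n=1}^N\A_n(\x_n).
\label{eq:main2}
\end{equation}
\end{theorem}

\paragraph{Monte Carlo error.} The approximation factor and model error in \eqref{eq:main1} are at least as good as those in \eqref{eq:old}. The Monte Carlo error has lost both the factor $P$ and the term $\log N$. As an illustration, take $N=P=m$ in Proposition~\ref{prop:overfit}, so that $d=O(\log^2P)$. For fixed $\delta$, the accumulated rule obtains a fraction $1-1/e-O(\log(P)/\sqrt P)$ of the optimum, whereas maximisation obtains at most two per cent.

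\paragraph{Single samples.} The choices $J=1$ and $H=1$ correspond to random scalarisation and Thompson sampling. Here the worst-case form of \eqref{eq:old} is vacuous for every $N$. In contrast, \eqref{eq:main2} with $\lambda=1$ has a Monte Carlo error of $4CP(d+2\ell)/N$.

\begin{remark}[The original assumptions]
\label{rem:baseline}
If \eqref{eq:baseline} is dropped, then \eqref{eq:main1} holds with Monte Carlo error $3C\sqrt{P\kappa}$ for the weights $\lambda_n=w_n\log(1+\sqrt{\kappa/P})$. This is also proved in Appendix~\ref{app:main}.
\end{remark}

\subsection{Model error}
The model error in Theorem~\ref{thm:main} is still of order $P$ times a typical adjustment. This is unavoidable under Assumption~\ref{ass:model} alone (Remark~\ref{rem:model}). For two natural classes of model, however, we can divide the adjustment by $P$. Let $\omega_n:\X\to[0,C]$ be confidence widths, fixed before round $n$, and consider the event
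\begin{equation}
s_\bt(f(\x))\le\E_{p(\hat f|\D_{n-1})}[s_\bt(\hat f(\x))]+\omega_n(\x)\quad\text{for all }n\le N,\ \x\in\X,\ \bt\in\Theta.
\label{eq:width}
\end{equation}

\begin{theorem}[Rescaled adjustment]
\label{thm:model}
Suppose that Assumption~\ref{ass:bounded} holds, and fix a benchmark of size $P$ and complexity $d$. Let $\A_n=\omega_n/Q$ for an integer $Q\ge1$. In the weights and bounds of Theorem~\ref{thm:main}, replace $P$ by $P+Q$ and $d$ by $d+\log P$.

\textup{(a) Pessimistic models.} Suppose that, with probability at least $1-\delta/3$, the event \eqref{eq:width} holds, $\bar U_n(X_n)\le\bar U_{n+1}(X_n)$ for all $n<N$, and $\bar U_N(X_N)\le U(f(X_N))$. Then both parts of Theorem~\ref{thm:main} hold.

\textup{(b) Bayesian models.} Suppose that $f$ is drawn from a prior, the surrogate is its posterior, and \eqref{eq:width} has probability at least $1-\delta$. The benchmark may depend on $f$. Then both bounds hold in expectation, with an additional error $C\delta$.
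\end{theorem}

The proof is in Appendix~\ref{app:model}. With monotone scalarisations, the last two conditions in (a) hold when the surrogate is a running maximum of valid lower confidence bounds. The model error in \eqref{eq:main1} is now at most $2(1+P/Q)\max_n\omega_n(\x_n)$, at the price of the approximation factor $1-e^{-N/(P+Q)}$. For $Q=P$ and $\lambda=1$, the bound \eqref{eq:main2} in case (a) gives
\[
U^*-U(f(X_N))\le Ce^{2-N/(8P)}+\frac{8CP(d+\log P+2\ell)}{Nm}+\frac{42}N\sum_{n=1}^N\omega_n(\x_n).
\]
The last term is a constant times the average confidence width, just as in the single-objective analysis of Srinivas et al.\ \cite{srinivas}.

\subsection{Discussion}
\paragraph{Sampled greedy algorithms.} The approximation factor goes back to Nemhauser, Wolsey and Fisher \cite{nemhauser}. For a fixed stochastic objective, Karimi et al.\ \cite[Proposition 3]{karimi} obtain error $\epsilon$ by using the same $O(C^2(P\log K+\ell)/\epsilon^2)$ samples in every round. Proposition~\ref{prop:corrected} has this familiar order. Theorem~\ref{thm:main}(i) needs only $O(C^2(\log(K/P)+\ell)/\epsilon^2)$ samples per round. At $N=P$ the totals are comparable, but each of our samples is used in one round only, and the model may change between rounds. Recent analyses in Bayesian optimisation \cite{hosseinzadeh,takeno} control the Monte Carlo error one acquisition function at a time.

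\paragraph{Exponential weights.} The update \eqref{eq:rule} is an instance of exponential weighting \cite{freund}. Its closest precedent is the \textsc{LearnOrCover} algorithm of Gupta, Kehne and Levin \cite{gupta} for random-order set cover. That algorithm also samples from multiplicative weights, and the idea that each round either improves the solution or improves the weights is theirs. They bound the cost of a complete cover up to a logarithmic factor. Here the budget is fixed, the model is inexact, and \eqref{eq:main1} retains the exact greedy factor. We achieve this by varying the weights over time and by sampling after the update, which permits a PAC-Bayesian moment argument \cite{catoni}. Related ideas appear in online submodular maximisation \cite{streeter,pasteris,nikolaou}, where a new set is played in each round.

\paragraph{Randomised acquisition.} Garcia-Barcos and Martinez-Cantin \cite{garcia} and Bloor et al.\ \cite{bloor} sample from a Boltzmann distribution of the current acquisition function alone. The guarantees for random scalarisation \cite{paria,zhang} compare against the whole Pareto front, where the hypervolume regret can be of order $N^{-1/(M-1)}$ for every algorithm \cite{zhang}. Our benchmark is the best list of $P$ inputs, and our exponents do not depend on $M$.

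\section{Lower bounds}
\label{sec:lower}
We call a rule \emph{sample-based} if it selects $\x_n$ using only its own randomness, the adjustments, and the values $s_{\bt_j}(\hat f_h(\x))$ from rounds $1,\dots,n$, for all $j,h,\x$. Its computation is unrestricted, but evaluations of $f$ reach it only through the surrogate. Both of the rules above are of this kind. We call a problem \emph{unbiased} if Assumption~\ref{ass:bounded} holds and \eqref{eq:accuracy}--\eqref{eq:baseline} hold surely with $\A_n=0$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix a sample-based rule on $K$ inputs, where $K$ is a multiple of $P$.

\textup{(i)} If $N=P\ge2$ and $K\ge16P^7$, there is an unbiased problem with $C=2$ and $U_P^*=1$ on which, with probability at least $1/2$,
\[
U(f(X_N))\le1-(1-1/P)^P-\frac1e\min\biggl\{\frac12,\sqrt{\frac{\log(K/P)}{8H}}\biggr\}.
\]

\textup{(ii)} If $N\ge P$ and $K>64N$, there is an unbiased problem with $C=1$ on which
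\[
\E[U_P^*-U(f(X_N))]\ge\frac14\min\biggl\{1,\frac{P\log(K/(64N))}{4Nm\log(4N/P)}\biggr\}.
\]
\end{theorem}

For $H\le J$ and fixed $\delta<1/2$, part (i) matches the Monte Carlo error in \eqref{eq:main1} up to a constant. Part (ii) determines the optimal rate for larger budgets, for all $J$ and $H$.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
Let $N\ge16P\log(em)$, and let $K\ge(64N)^2$ be a multiple of $P$. Over sample-based rules and unbiased problems on $K$ inputs, the minimax value of $\E[U_P^*-U(f(X_N))]$ is within absolute constant factors of
\[
C\min\biggl\{1,\frac{P\log K}{Nm\log(N/P)}\biggr\}.
\]
The accumulated rule attains this rate.
\end{corollary}

These results are proved in Appendices~\ref{app:lower} and~\ref{app:minimax}.

\begin{remark}[Model error]
\label{rem:model}
Hide $P$ inputs with additive utility $a\le1/P$ each at random among $K$ inputs, the rest being worthless. A surrogate which gives every input the scalarised value $U(f(X_{n-1}))$ satisfies Assumption~\ref{ass:model} with $\A_n=a$. A sample-based rule learns nothing until it finds a hidden input, which happens with probability at most $NP/K$. Otherwise it loses $Pa$.
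\end{remark}

\section{Summary and future work}
\label{sec:summary}
We have shown that accumulating the acquisition estimates removes the factor $P$ from the Monte Carlo error of the AEUI guarantee, and that rescaling the adjustment does the same for the model error of pessimistic and Bayesian models. Several questions remain. Our lower bounds do not settle budgets between $P$ and $P\log m$, or the case $N=P$ with $J$ much smaller than $H$. On continuous spaces we assume exact sampling from $\pi_n$, and it would be useful to allow approximate samplers. The practical performance of the rule has not been tested.

\appendix
\section{Proof of results}
\label{app:proofs}
We rescale so that $C=1$, except in the proof of Theorem~\ref{thm:lower}(i). Let $\E_n$ denote expectation given $f$ and everything that happened before round $n$, and put $u_n=e^{\lambda_n}-1$.

\subsection{Performance bounds}
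The upper bounds rest on three lemmas. The first uses Hoeffding's averaging argument for two-sample statistics \cite{hoeffding}.

\begin{lemma}
\label{lem:moment}
For every $\eta\in\mathbb{R}$ and every probability measure $\nu$ fixed before round $n$,
\[
\E_n\exp\bigl(m\eta\,\nu(\hat\alpha_n)\bigr)\le\exp\bigl(m(e^\eta-1)\nu(\alpha_n)\bigr).
\]
\end{lemma}
\paragraph{Proof.} Write $\nu(\hat\alpha_n)=V+\nu(\A_n)$, where $V=(JH)^{-1}\sum_{j,h}g(\bt_j,\hat f_h)$ and $g\in[0,1]$ is the scalarised gain integrated against $\nu$. Suppose that $J\le H$; the other case is symmetric. With model indices taken modulo $H$,
\[
V=\frac1H\sum_{i=1}^H\frac1m\sum_{j=1}^mg(\bt_j,\hat f_{i+j}).
\]
Each inner sum has independent terms. Jensen's inequality and $e^{\eta g}\le1+(e^\eta-1)g$ give
\[
\E_ne^{m\eta V}\le(\E_ne^{\eta g})^m\le\exp(m(e^\eta-1)\E_nV).
\]
Finally, $\eta\,\nu(\A_n)\le(e^\eta-1)\nu(\A_n)$ because $\A_n\ge0$.\finish

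\begin{lemma}
\label{lem:accumulate}
Let $\rho\le e^d\pi_0$ be a probability measure fixed before the run. Let $\gamma>0$ and $v_n=(1-e^{-\gamma\lambda_n})/\gamma$. Under the accumulated rule, with probability at least $1-2\delta/3$,
\begin{equation}
\sum_{n=1}^Nv_n\,\rho(\alpha_n)\le\sum_{n=1}^Nu_n\,\alpha_n(\x_n)+\frac{d+(1+1/\gamma)\ell}m.
\label{eq:accumulate}
\end{equation}
If the adjustments are uniformly bounded, then \eqref{eq:accumulate} also holds in expectation.
\end{lemma}
\paragraph{Proof.} Let $W_n$ be the normalising constant in \eqref{eq:rule}, with $W_0=1$, and define
\[
Y_n=\log\frac{W_n}{W_{n-1}}-mu_n\alpha_n(\x_n),\qquad
Y_n'=m\gamma\bigl(v_n\rho(\alpha_n)-\lambda_n\rho(\hat\alpha_n)\bigr).
\]
We have $(W_n/W_{n-1})\pi_n(d\x)=e^{m\lambda_n\hat\alpha_n(\x)}\pi_{n-1}(d\x)$. Integrating first over $\x_n\sim\pi_n$ and then over the samples therefore gives
\[
\E_ne^{Y_n}=\int\E_n\bigl[e^{m\lambda_n\hat\alpha_n(\x)-mu_n\alpha_n(\x)}\bigr]\pi_{n-1}(d\x)\le1,
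\]
by Lemma~\ref{lem:moment} at each fixed $\x$. The same lemma with $\eta=-\gamma\lambda_n$ gives $\E_ne^{Y_n'}\le1$. Hence $\exp(\sum_nY_n)$ and $\exp(\sum_nY_n')$ have mean at most one. By Markov's inequality, both sums are at most $\ell$ with probability at least $1-2\delta/3$. When they are integrable, both have non-positive mean by Jensen's inequality.

Next, $\pi_0\ge e^{-d}\rho$ and Jensen's inequality give $\log W_N\ge m\sum_n\lambda_n\rho(\hat\alpha_n)-d$. It follows that
\[
m\sum_n\bigl(v_n\rho(\alpha_n)-u_n\alpha_n(\x_n)\bigr)\le d+\sum_nY_n+\frac1\gamma\sum_nY_n',
\]
which proves both claims.\finish

The last lemma is deterministic. It converts \eqref{eq:accumulate} into a bound on the final regret.

\begin{lemma}
\label{lem:recursion}
Let $r_0\ge\dots\ge r_N$ with $r_0\in[0,1]$. Let $g_n,g_n^*,a_n\ge0$ and $b_n\le a_n/2$ satisfy
\begin{equation}
g_n\le r_{n-1}-r_n+a_n+b_n,\qquad g_n^*\ge r_{n-1}/P+b_n.
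\label{eq:step}
\end{equation}

\textup{(i)} Suppose that, with $u=\sqrt\kappa>0$,
\begin{equation}
\frac u{1+u}\sum_nw_ng_n^*\le u\sum_nw_ng_n+\kappa.
\label{eq:weighted}
\end{equation}
Then $r_N\le w_0r_0+3\sqrt\kappa+\sum_nw_na_n$.

\textup{(ii)} Take $u$ and the weights from Theorem~\ref{thm:main}(ii). If $\frac12\sum_n\lambda_ng_n^*\le\sum_nu_ng_n+\kappa'$ with $\kappa'\ge0$, then
\[
r_N\le e^{u-N/(4P)}r_0+\frac{4P\kappa'}{\lambda N}+\frac{6uP}{\lambda N}\sum_na_n.
\]
\end{lemma}
\paragraph{Proof of (i).} Let $G$, $G^*$ and $A$ be the sums of $w_ng_n$, $w_ng_n^*$ and $w_na_n$. The claim is immediate if $r_N\le A$ or $\kappa>1/4$, so assume $A<r_N\le1$ and $\kappa\le1/4$. Since $w_n\le1$ and the $r_n$ are non-increasing,
\[
G\le r_0-r_N+\tfrac32A\le\tfrac32.
\]
Since $w_{n-1}=(1-1/P)w_n$, the inequalities \eqref{eq:step} also give
\[
G^*-G\ge\sum_n(w_nr_n-w_{n-1}r_{n-1})-A=r_N-w_0r_0-A.
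\]
Combining this with \eqref{eq:weighted}, we obtain
\begin{equation}
r_N-w_0r_0-A\le uG+\kappa/u+\kappa.
\label{eq:balance}
\end{equation}
The right-hand side is at most $\frac52\sqrt\kappa+\kappa\le3\sqrt\kappa$.

\paragraph{Proof of (ii).} Continue the recursion for the weights down to $n=0$. It is well defined, with $0<u_n\le u$, because $\lambda_n\le u_n$. For every $n$ we have $u_n-u_{n-1}\le\lambda_n/(2P)$. Substituting \eqref{eq:step} into the hypothesis and using $(u_n-\lambda_n/2)b_n\le ua_n/2$ yields
\[
\sum_n\frac{\lambda_n}{2P}r_{n-1}\le\sum_nu_n(r_{n-1}-r_n)+B,\qquad B=\kappa'+\frac{3u}2\sum_na_n.
\]
Put $z_n=r_n-r_N\ge0$. Summation by parts gives
\[
\sum_nu_n(r_{n-1}-r_n)=u_0z_0+\sum_n(u_n-u_{n-1})z_{n-1}\le u_0z_0+\sum_n\frac{\lambda_n}{2P}z_{n-1}.
\]
With $T=\sum_{n=1}^N\lambda_n/(2P)$, these two displays imply $(u_0+T)r_N\le u_0r_0+B$. Moreover, $u_0+T\ge u$ and $T\ge\lambda N/(4P)$.

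It remains to show that $u_0/u\le e^{u-N/(4P)}$. The function $\phi(z)=z+\log z$ is concave, and $\phi'(u_n)\lambda_n=(1+1/u_n)\log(1+u_n)\ge1$. So $\phi(u_{n-1})\le\phi(u_n)-1/(2P)$ for $n\le\lceil N/2\rceil$. Summing gives $\log u_0\le\phi(u_0)\le u+\log u-N/(4P)$.\finish

\subsection{Proof of Proposition~\ref{prop:overfit}}
\label{app:overfit}
\paragraph{Problems from tables.} Let $\X$ and $\Theta$ be finite, and let $\tau(\x,\bt)\in[0,1]$ be a table. Set $M=|\Theta|$ and $f(\x)=\tau(\x,\cdot)$, and let $s_\bt$ be the linear scalarisation which returns coordinate $\bt$. If $J\le H$, use the exact surrogate $\hat f=f$. If $H<J$, use $\hat f(\x)=\tau(\x,\bt')\mathbf{1}_M$ with a single $\bt'\sim p$ for all $\x$. In both cases $\bar U_n(X)=U(f(X))$ for every $X$. The sampled values in a round are copies of $m$ independent columns of $\tau$, and $\hat\alpha_n$ is the average gain over these columns.

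\paragraph{The construction.} Let $c=\lceil m/P+\log(10N)\rceil$ and $R=100PN^2c$. Let $p(\bt)$ be uniform on $R$ parameters, divided into $P$ equal blocks. For each block, include an input whose row is half the indicator of that block. These inputs give $U_P^*\ge1/2$. For each set of $c$ parameters, include a \emph{decoy} whose row is its indicator. Then $|\X|\le2R^c$, as required.

Suppose that only decoys have been selected so far. They cover at most $Nc$ parameters, so the first sample of the next round is covered with probability at most $Nc/R\le1/(100N)$. By the exponential Markov inequality, some block receives $2c$ or more samples with probability at most
\[
P\exp\bigl((e-1)m/P-2c\bigr)\le P/(10N)^2\le1/(100N).
\]
Suppose that neither event occurs. A block with $i<2c$ uncovered samples has estimated gain $i/(2m)$. Some decoy has estimated gain at least $\max\{1,\min(i,c)\}/m$, which is strictly larger, so a decoy is selected again. With probability at least $0.98$ this happens in all $N$ rounds, and then $U(f(X_N))\le Nc/R\le0.01$.\finish

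\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $r_n=U^*-U(f(X_n))$ and $\Delta_n(\x)=U(f(X_{n-1}\cup\{\x\}))-U(f(X_{n-1}))$. Monotonicity and submodularity give $U(f(Z))\le U(f(X_{n-1}))+\sum_p\Delta_n(Z_p)$, so that $r_{n-1}\le P\rho(\Delta_n)$. Put $b_n=U(f(X_{n-1}))-\bar U_n(X_{n-1})$. By \eqref{eq:accuracy},
\[
\Delta_n(\x)+b_n\le\alpha_n(\x)\le\Delta_n(\x)+2\A_n(\x)+b_n.
\]
Thus \eqref{eq:step} holds with $g_n=\alpha_n(\x_n)$, $g_n^*=\rho(\alpha_n)$ and $a_n=2\A_n(\x_n)$. These numbers are non-negative, and \eqref{eq:baseline} gives $b_n\le a_n/2$. The events in Assumption~\ref{ass:model} and Lemma~\ref{lem:accumulate} hold together with probability at least $1-\delta$.

For part (i), take $\gamma=1$ and $u=\sqrt\kappa$. By convexity in $w_n\in[0,1]$,
\[
u_n=(1+u)^{w_n}-1\le w_nu,\qquad v_n=1-(1+u)^{-w_n}\ge\frac{w_nu}{1+u}.
\]
So \eqref{eq:accumulate} implies \eqref{eq:weighted}, and Lemma~\ref{lem:recursion}(i) gives \eqref{eq:main1}.

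For part (ii), take $\gamma=1/\lambda$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, we have $v_n\ge\lambda_n/2$. Lemma~\ref{lem:recursion}(ii) then applies with $\kappa'=(d+2\lambda\ell)/m$ and gives \eqref{eq:main2}.

For Remark~\ref{rem:baseline}, take $u=\sqrt{\kappa/P}$. The derivations of \eqref{eq:weighted} and \eqref{eq:balance} hold for every $u>0$ and do not use the bound on $b_n$. We may assume $A\le1$ and $P\kappa\le1/4$. As $g_n\le1+a_n/2$ and $\sum_nw_n\le P$, we have $G\le3P/2$. The right-hand side of \eqref{eq:balance} is then at most $3\sqrt{P\kappa}$.\finish

\subsection{Proof of Proposition~\ref{prop:corrected}}
\label{app:corrected}
Let $\rho$ be the empirical measure of an optimal $P$-tuple. Put $\kappa=(P\log K+2\ell)/m$, $u=\sqrt\kappa$ and $\eta=\log(1+u)$, and define
\[
Y_n=m\bigl(\eta\hat\alpha_n(\x_n)-u\alpha_n(\x_n)\bigr)-\log K,\qquad
Y_n'=m\Bigl(\frac u{1+u}\rho(\alpha_n)-\eta\rho(\hat\alpha_n)\Bigr).
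\]
Lemma~\ref{lem:moment} gives $\E_ne^{Y_n'}\le1$. It also gives $\E_ne^{Y_n}\le1$, after bounding the term at $\x_n$ by the sum over all $K$ inputs. By Jensen's inequality, the same bounds hold for $w_nY_n$ and $w_nY_n'$. Hence $\sum_nw_n(Y_n+Y_n')\le2\ell$ with probability at least $1-2\delta/3$. Since $\hat\alpha_n(\x_n)\ge\rho(\hat\alpha_n)$ and $\sum_nw_n\le P$, this implies \eqref{eq:weighted}. The verification of \eqref{eq:step} in Appendix~\ref{app:main} holds for any rule, so Lemma~\ref{lem:recursion}(i) completes the proof.\finish

\subsection{Proof of Theorem~\ref{thm:model}}
\label{app:model}
Draw $\bt\sim p$ independently of $Z$. Let $\sigma$ be the law of the first $Z_p$ which maximises $s_\bt(f(Z_p))$. Then $\sigma\le P\rho$, so the probability measure
\[
\rho'=\frac{P\rho+Q\sigma}{P+Q}
\]
satisfies $\rho'\le P\rho\le e^{d+\log P}\pi_0$. Applying \eqref{eq:width} at this maximiser gives $U^*\le\E_Z[\bar U_n(Z)]+\sigma(\omega_n)$. The function $\bar U_n$ is monotone and submodular. Also, $\alpha_n$ is at least the marginal gain of $\bar U_n$, and at least $\omega_n/Q$. On the event \eqref{eq:width}, we therefore have
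\begin{equation}
U^*-\bar U_n(X_{n-1})\le P\rho(\alpha_n)+Q\sigma(\alpha_n)=(P+Q)\rho'(\alpha_n).
\label{eq:winner}
\end{equation}

For (a), put $r_{n-1}=U^*-\bar U_n(X_{n-1})$ for $n\le N$, and $r_N=U^*-U(f(X_N))$. Then $r_0=U^*$, and the hypotheses give
\[
0\le\bar U_n(X_n)-\bar U_n(X_{n-1})\le r_{n-1}-r_n.
\]
So \eqref{eq:step} holds with $P+Q$ in place of $P$, $g_n=\alpha_n(\x_n)$, $g_n^*=\rho'(\alpha_n)$, $a_n=2\A_n(\x_n)$ and $b_n=0$. Apply Lemma~\ref{lem:accumulate} to $\rho'$ and finish as in Appendix~\ref{app:main}.

For (b), the input $\x_n$ is independent of $f$ given the data. Hence $\E\bar U_n(X_i)=\E U(f(X_i))$ for $i\in\{n-1,n\}$. Put $r_n=\E U^*-\delta-\E U(f(X_n))$. If $r_0<0$, the claim is trivial. Otherwise, observe that the left-hand side of \eqref{eq:winner} is always at most one and its right-hand side is non-negative. Taking expectations gives
\[
r_{n-1}\le(P+Q)\E\rho'(\alpha_n),\qquad\E\alpha_n(\x_n)=r_{n-1}-r_n+\E\A_n(\x_n).
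\]
So \eqref{eq:step} holds for the expectations of the quantities $g_n,g_n^*,a_n$ from (a). We finish in the same way, using Lemma~\ref{lem:accumulate} in expectation.\finish

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Divide the inputs into $P$ groups of size $k=K/P$. Choose a \emph{good} input $\x_p^*$ uniformly from each group, independently, and call the other inputs decoys. It suffices to prove each bound on average over this choice. We define $f$ and $U$ from a table as in Appendix~\ref{app:overfit}, by specifying the law of a random column.

\paragraph{Proof of (i).} Let $\varepsilon=\min\{1/2,\sqrt{\log(k)/(8H)}\}$ and $q=1-\varepsilon$. In a column, one uniformly chosen good input has entry one and the other good inputs have entry zero. The decoys have independent Bernoulli$(q/P)$ entries. Then $U_P^*=1$. A set of $i$ decoys has utility $1-\zeta$, where $\zeta=(1-q/P)^i$. Adding a good input to this set gains $\zeta/P$, and adding a new decoy gains $q\zeta/P$.

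In round $n$, use the surrogate
\[
\hat f(\x)=\bigl(U(f(X_{n-1}))+B_\x\bigr)\mathbf{1}_M,
\]
where the $B_\x$ are independent Bernoulli variables whose means are the true gains $\Delta_n(\x)$. As $B_\x=0$ on $X_{n-1}$, this problem is unbiased with $C=2$.

Define an auxiliary law $\Pp'$ by running the rule on the following samples. With $\zeta=(1-q/P)^{|X_{n-1}|}$, the values are $1-\zeta+B_\x$. Here $B_\x=0$ on $X_{n-1}$, and otherwise $B_\x$ has mean $\zeta/P$ at a good input and $q\zeta/P$ at a decoy. The true and auxiliary runs agree up to and including the first selection of a good input. They therefore have the same probability of selecting one.

Let $\Pp_p'$ be the same as $\Pp'$, except that $\x_p^*$ is sampled like a decoy. Under this law $\x_p^*$ is independent of the run, so $\Pp_p'(\x_p^*\in X_N)\le P/k$. The two laws differ in at most $PH$ Bernoulli draws, each with conditional chi-squared divergence
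\[
\frac{(\varepsilon\zeta/P)^2}{(q\zeta/P)(1-q\zeta/P)}\le\frac{4\varepsilon^2}P.
\]
Under $\Pp_p'$, the likelihood ratio thus has second moment at most $(1+4\varepsilon^2/P)^{PH}\le\sqrt k$. The Cauchy--Schwarz inequality gives $\Pp'(\x_p^*\in X_N)\le P^{1/2}k^{-1/4}$. Since $k\ge16P^6$, a union bound shows that no good input is selected with probability at least $1/2$. In that case,
\[
1-U(f(X_N))\ge\Bigl(1-\frac1P+\frac\varepsilon P\Bigr)^P\ge\Bigl(1-\frac1P\Bigr)^P+\varepsilon\Bigl(1-\frac1P\Bigr)^{P-1},
\]
and the last term is at least $\varepsilon/e$.

\paragraph{Proof of (ii).} Put
\[
t=\frac NP,\qquad q=\frac1{4t},\qquad T=\frac{\log(K/(64N))}{\log(4t)},\qquad\mu=\min\Bigl\{1,\frac T{4tm}\Bigr\}.
\]
With probability $1-\mu$, a column is zero. Otherwise it has a uniform label $p\in\{1,\dots,P\}$. The entry of $\x_p^*$ is then one, the other entries in group $p$ are independent Bernoulli$(q)$ variables, and all remaining entries are zero. Use the surrogate from Appendix~\ref{app:overfit}, so that the rule sees $Nm$ independent columns in total. Here $U_P^*=\mu$. If $X_N$ contains $n_p$ inputs from group $p$, then
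\begin{equation}
U(f(X_N))\le\frac\mu P\sum_p\bigl(\mathbf{1}[\x_p^*\in X_N]+qn_p\bigr)\le\frac\mu4+\frac\mu P\sum_p\mathbf{1}[\x_p^*\in X_N].
\label{eq:hits}
\end{equation}
Let $T_p$ count the sampled columns with label $p$. Since $\E T_p=\mu tm\le T/4$, we have $\Pp(T_p>T)\le1/4$. Let $\Pp_p$ be the law under which $\x_p^*$ is sampled like the other inputs in its group. Under $\Pp_p$, the input $\x_p^*$ is independent of $X_N$. The true law has density at most $q^{-T_p}$ with respect to $\Pp_p$. Therefore
\[
\Pp(\x_p^*\in X_N,\ n_p\le8t,\ T_p\le T)\le q^{-T}\,\frac{8t}k=\frac18.
\]
At most $P/8$ groups have $n_p>8t$. Hence the average of $\Pp(\x_p^*\in X_N)$ over $p$ is at most $1/4+1/8+1/8=1/2$. By \eqref{eq:hits}, $\E U(f(X_N))\le3\mu/4$.\finish

\subsection{Proof of Corollary~\ref{cor:minimax}}
\label{app:minimax}
The lower bound follows from Theorem~\ref{thm:lower}(ii), since $\log(K/(64N))\ge\frac12\log K$. For the upper bound, let $t=N/P\ge16$ and apply Theorem~\ref{thm:main}(ii) with $\lambda=\log(1+t/8)\ge1$. The weights do not depend on $\delta$, so we can integrate the tail bound to obtain
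\[
\E[U_P^*-U(f(X_N))]\le e^{-t/8}+\frac4{tm}\Bigl(\frac{\log K}{\log(1+t/8)}+2+2\log3\Bigr).
\]
The condition $t\ge16\log(em)$ gives $e^{-t/8}\le e^{-t/16}/m\le16/(tm)$. As $K\ge t$, the right-hand side is $O(\log K/(tm\log t))$. The regret is also at most one.\finish

\end{document}
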